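# Sharp Limits for the Travel-Time Error in Transport Equations with an Uncertain Velocity and Several Inflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider demand tracking on a linear transport line whose velocity is random, constant in time, and independent of the demand. For a single inflow, Göttlich and Schillinger bounded the irreducible error caused by the random travel time by a multiple of its variance. We determine how far this bound can be improved by nonnegative open-loop inflows at several points, none closer to the outlet than the original one. The travel time per unit length is assumed to fill an interval of half-width $\sigma\to0$ with a positive continuous limiting density. For mean demands with a fixed Lipschitz bound and fixed positive upper and lower bounds, the best worst-case error with $n$ feed points has order $\sigma^2/\min\{n,\log(1/\sigma)\}^2$. On this class, the variance bound therefore improves by the factor $\log^2(1/\sigma)$ and by no more. For unrestricted $n$, and relative to the squared $L^2$ norm of the derivative of the mean demand, we find the exact leading constant. It equals $4\pi^2/(25\sqrt5)$ for a uniformly distributed velocity. For fixed feed points and a smooth nonconstant periodic mean demand observed over sufficiently many periods, the error has exact order $\sigma^{2r}$, where $r$ is given by a Chebyshev approximation problem. If a nonzero continuous mean demand vanishes on an interval, no choice of feed points improves on the order $\sigma^2$.

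## 1. Introduction

Conveyors, pipelines, and supply lines are often modeled by transport equations whose inflow has to be scheduled against a downstream demand. If the speed of the line is uncertain, material arrives too early or too late, and a mismatch remains even when the demand is known. Many such systems can be fed at more than one point. All inflows then experience the same velocity, so using several of them does not average out independent errors.

Inflow control under uncertain demand has been studied for deterministic dynamics on a line [2] and on tree networks [3]. Göttlich and Schillinger [4] added a random velocity and solved the problem with one inflow explicitly. For a Lipschitz mean demand, they bounded the velocity's contribution to the optimal cost by a multiple of the travel-time variance. This contribution is irreducible in their model, and they name networks with uncertain travel times as a direction for further work.

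Choosing one control for a family of systems is also the subject of averaged control [12]. Cancelling the effect of a parameter error by superposing delayed commands is the idea behind input shaping [11]. In our setting, cancellation amounts to extrapolating the transport distance to zero. Polynomial extrapolation with weights of minimal $\ell^1$ norm, and the role of Chebyshev points in it, are classical [6].

Two other areas supply ideas that we use. As a function of time and reciprocal velocity, the outflow is a sum of ridge functions with directions in a restricted range. The resolution achievable with finitely many directions [9, 10] and the ill-conditioning caused by a restricted range [1] are known from tomography. Compensating a delay is related to the problem of Krein and Nudel'man [8] on approximation by causal transfer functions on a band. See [5] for sharp estimates in the related continuation problem and [7] for the large gain that negative delays require. These works do not treat the tracking problem considered here, where the limit comes from the nonnegativity of the inflows.

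We keep the dynamics, the quadratic objective, and the fixed observation window of [4]. We allow finitely many nonnegative inflows, each at distance at least one from the outlet. The distance condition excludes the trivial improvement of shortening the line. The sign condition holds automatically for the optimal control in [4]. We write $1/\lambda=\tau_0+\sigma Z$ for the travel time per unit length, where the density of $Z\in[-1,1]$ tends to a positive continuous limit $p$ as $\sigma\to0$.

Our main result concerns mean demands $m$ with a fixed Lipschitz bound and values in a fixed compact subinterval of $(0,\infty)$. The infimum, over all finite sets of feed points, of the best constant in the estimate $E_{\rm vel}\le K\|m'\|_{L^2}^2$ for the velocity error is
$$
\left(\frac{\pi^2}{4}\max_{0\le x\le1}\,(1-x^2)^2\int_{-x}^xp(z)\,dz+o(1)\right)\frac{\sigma^2}{\log^2(1/\sigma)} .
$$
A number of feed points proportional to $\log(1/\sigma)$ is necessary and sufficient to reach this order. We also determine the exact order of the error for fixed feed points and a smooth periodic demand on a sufficiently long window. Finally, we show that a pause in the demand rules out any improvement of the order.

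Section 2 recalls the problem with one inflow, and Section 3 introduces several inflows. Section 4 treats a fixed demand. Section 5 proves the sharp bounds for the Lipschitz class. Section 6 collects the results, and Section 7 concludes.

## 2. Transport with a single inflow

We place the time origin at the start of the observation window $I=[0,T]$. Controls begin early enough that the initial state does not affect the outflow during $I$. We assume throughout:

- **(A1)** The velocity satisfies $1/\lambda=\tau_0+\sigma Z$ with $0<\sigma<\tau_0$, where $Z\in[-1,1]$ has a density $p_\sigma$. As $\sigma\to0$, the densities converge uniformly on $[-1,1]$ to a continuous, strictly positive density $p$. The number $\tau_0$ may depend on $\sigma$.
- **(A2)** The demand $D\in L^2(\Omega\times I)$ is nonnegative and independent of $\lambda$. Its mean is $m(s)=\mathbb E[D(s)]$.
- **(A3)** Inflows are deterministic, nonnegative, and locally square integrable.

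Under (A1), $\operatorname{Var}(1/\lambda)$ is comparable to $\sigma^2$. The uniform laws used in the experiments of [4] satisfy (A1). Indeed, if $\lambda\sim\mathcal U([\lambda_{\min},\lambda_{\max}])$, then $p_\sigma(z)=(\tau_0+\sigma z)^{-2}/(2\lambda_{\min}\lambda_{\max})$. This tends uniformly to $p=1/2$ as the interval shrinks to a positive velocity.

For one inflow $u$ at distance one from the outlet, the outflow is $f^{\rm out}(s)=u(s-1/\lambda)$. By (A2), the objective splits as
$$
\int_I\mathbb E\big[(f^{\rm out}(s)-D(s))^2\big]ds=\int_I\operatorname{Var}(D(s))\,ds+\int_I\mathbb E\big[(f^{\rm out}(s)-m(s))^2\big]ds. \tag{2.1}
$$
Only the second term depends on the control. We call its infimum $E_{\rm vel}$.

By [4, Theorem 3.1], the optimal inflow is $\mathbb E[m(t+1/\lambda)\mid t+1/\lambda\in I]$. If $m$ has Lipschitz constant $L_m$, then [4, Lemma 4.1] bounds the contribution of the interior control times by $TL_m^2\operatorname{Var}(1/\lambda)$. The remaining control times form a set of length $O(\sigma)$ and contribute $O(\sigma^3)$. For $m\in C^1(I)$, linearizing $m$ in the variance gives
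$$
E_{\rm vel}=\big(\|m'\|^2_{L^2(I)}+o(1)\big)\operatorname{Var}(1/\lambda). \tag{2.2}
$$
Thus the order in [4] is exact for one inflow.

Below, $\sigma$ is always sufficiently small, and $c,C$ denote positive constants independent of $\sigma$. In Section 4.2 and Section 5, these constants and the threshold for $\sigma$ are also independent of the number and location of the feed points. The Fourier transform is normalized by $g(y)=\int\hat g(k)e^{iky}dk$.

## 3. Transport with several inflows

### 3.1. The model

A *layout* is a finite set $\mathcal L=\{\ell_1,\dots,\ell_n\}\subset[1,\infty)$ of distances to the outlet $x=1$. The density satisfies
$$
\rho_t+\lambda\rho_x=\sum_{j=1}^nu_j(t)\,\delta\big(x-(1-\ell_j)\big),
$$
so that
$$
f^{\rm out}(s)=\lambda\rho(1,s)=\sum_{j=1}^nu_j(s-\ell_j/\lambda).
$$
The same formula describes a merging network with route lengths $\ell_j$ and a common velocity. The layout $\{1\}$ gives the problem of Section 2, and (2.1) holds for every layout.

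Set $f_j(s)=u_j(s-\ell_j\tau_0)$ and $R=I\times[-1,1]$. The outflow for $Z=z$ and the resulting error are
$$
F(s,z)=\sum_{j=1}^nf_j(s-\sigma\ell_jz),\qquad \mathcal E(f)=\iint_R\big(F(s,z)-m(s)\big)^2p_\sigma(z)\,ds\,dz .
$$
We study
$$
E_{\rm vel}(\mathcal L,m)=\inf_{f_1,\dots,f_n\ge0}\mathcal E(f).
$$
By (A1),
$$
\mathcal E(f)\ge c\,\|F-m\|^2_{L^2(R)}. \tag{3.1}
$$

### 3.2. A duality identity

For a bounded measurable function $\Phi$ that vanishes outside $R$, define
$$
\mathcal X\Phi(t,b)=\int_{-1}^1\Phi(t+bz,z)\,dz,\qquad t\in\mathbb R,\ b>0 .
$$
A change of variables gives
$$
\iint_RF\,\Phi=\sum_{j=1}^n\int_{\mathbb R}f_j(t)\,\mathcal X\Phi(t,\sigma\ell_j)\,dt. \tag{3.2}
$$
Since $f_j\ge0$, an inequality between line integrals that holds for all $b\ge\sigma$ constrains the outflow of every layout.

For an interval $J\subset I$, let $\mathbf 1_J$ denote the indicator of $J\times[-1,1]$. If $[t-b,t+b]$ contains a point $s_0$ with $[s_0-d,s_0+d]\subset J$, then
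$$
\mathcal X\mathbf 1_J(t,b)\ge\min\{1,d/b\}. \tag{3.3}
$$
To see this, start from the value of $z$ corresponding to $s_0$ and move toward the more distant endpoint of $[-1,1]$.

## 4. Error analysis for a fixed demand

### 4.1. Periodic demand and a fixed layout

For a layout with $n$ points and a nonconstant mean demand, define
$$
\delta_k=\min_{\deg Q\le k,\ Q(0)=1}\ \max_j|Q(\ell_j)|,\qquad
\gamma=\frac{\max m-\min m}{\max m+\min m}\in(0,1],
$$
where $Q$ ranges over real polynomials. The sequence $\delta_k$ is nonincreasing, with $\delta_0=1$ and $\delta_n=0$. Hence
$$
r=\min\{k:\delta_k<\gamma\} \tag{4.1}
$$
lies in $\{1,\dots,n\}$.

**Theorem 4.1 (Exact order for a fixed layout).** *Assume (A1)–(A3) and fix a layout with $n$ points. Let $m\in C^n(\mathbb R)$ be nonconstant and periodic, and let $I$ contain at least $n+1$ periods. Then*
$$
c\,\sigma^{2r}\le E_{\rm vel}(\mathcal L,m)\le C\sigma^{2r}.
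$$

*Proof.* Since $\delta_{r-1}\ge\gamma$, every polynomial of degree less than $r$ satisfies $|Q(0)|\le\gamma^{-1}\max_j|Q(\ell_j)|$. The Hahn–Banach theorem gives real weights with
$$
\sum_jw_jQ(\ell_j)=Q(0)\quad(\deg Q<r),\qquad W:=\sum_j|w_j|\le\gamma^{-1}.
$$
Let $\bar m=(\max m+\min m)/2$ and choose
$$
f_j=w_j(m-\bar m)+\frac{|w_j|}{W}\,\bar m .
$$
These functions are nonnegative because $|m-\bar m|\le\gamma\bar m$. Their outflow is $F(s,z)=\sum_jw_jm(s-\sigma\ell_jz)$. Taylor's formula gives $|F-m|\le C\sigma^r$, which proves the upper bound.

Suppose that the lower bound fails. By (3.1), there are controls along a sequence $\sigma\to0$ with $\|F-m\|_{L^2(R)}=o(\sigma^r)$. Identity (3.2) with $\Phi=\mathbf 1_I$ shows that the $f_j$ are bounded in $L^1_{\rm loc}(0,T)$. Along a subsequence, they converge vaguely to nonnegative measures $\mu_j$ on $(0,T)$.

For $0\le k\le r$, let $\psi_k$ be the multiple of the $k$th Legendre polynomial with $\int_{-1}^1z^k\psi_k=k!$. For $\eta\in C_c^\infty(0,T)$, identity (3.2) and Taylor expansion of $\eta$ yield
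$$
\iint_RF(s,z)\,\eta(s)\psi_k(z)\,ds\,dz=\sigma^k\sum_j\ell_j^k\int f_j\,\eta^{(k)}+O(\sigma^{k+1}).
$$
For $k=0$, we obtain $\sum_j\mu_j=m\,ds$. For $1\le k\le r$, the left side is $o(\sigma^r)$ because $\int\psi_k=0$. Hence the $k$th distributional derivative of $\sum_j\ell_j^k\mu_j$ vanishes. This measure therefore has a polynomial density of degree less than $k$.

Let $Q$ attain $\delta_r$. Then $\sum_jQ(\ell_j)\mu_j=(m-q)\,ds$ for a polynomial $q$ of degree less than $r$. Nonnegativity of the $\mu_j$ gives
$$
|m-q|\le\delta_r\,m\qquad\text{on }I .
$$
Since $\delta_r<\gamma$, there is a number $c_0$ with
$$
(1+\delta_r)\min m<c_0<(1-\delta_r)\max m .
$$
The polynomial $q-c_0$ is positive at every global maximum of $m$ in $I$ and negative at every global minimum. It therefore changes sign at least $n\ge r$ times, which contradicts $\deg q<r$. ∎

For two points $\ell_1<\ell_2$, we have $\delta_1=(\ell_2-\ell_1)/(\ell_2+\ell_1)$. The error then has order $\sigma^4$ if $\ell_1\max m\le\ell_2\min m$, and order $\sigma^2$ otherwise.

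**Corollary 4.2 (Best exponent on a line of given length).** *For $\kappa>1$, the largest value of the index (4.1) among layouts in $[1,\kappa]$ is*
$$
1+\left\lfloor\frac{\operatorname{arcosh}(1/\gamma)}{\operatorname{arcosh}\frac{\kappa+1}{\kappa-1}}\right\rfloor .
$$

*Proof.* The Chebyshev polynomial of degree $k\ge1$ for $[1,\kappa]$, normalized to equal one at zero, gives
$$
\delta_k\le1\big/\cosh\!\big(k\operatorname{arcosh}\tfrac{\kappa+1}{\kappa-1}\big).
$$
Equality holds for the layout formed by its $k+1$ extremal points. Otherwise, its difference from a better polynomial would have $k$ zeros in $(1,\kappa)$ and one at the origin. Finally, $r\ge k+1$ is equivalent to $\delta_k\ge\gamma$. ∎

As an example, the mean of the Jacobi demand in [4, Section 6] solves $m'=4(2+\sin\pi t-m)$. The periodic solution of this equation has $\gamma=2/\sqrt{16+\pi^2}\approx0.393$. The layouts $\{1,2\}$, $\{1,3\}$, and $\{1,5,9\}$ have $\delta_1=1/3$, $\delta_1=1/2$, and $\delta_2=8/17$, respectively. For $T\ge8$, their errors have exact orders $\sigma^2$, $\sigma^4$, and $\sigma^6$.

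**Remark 4.3 (The mean-velocity proxy).** Let $\bar\lambda=\mathbb E[\lambda]$. For fixed shares $\alpha_j\ge0$ with sum one, the inflows $u_j(t)=\alpha_jm(t+\ell_j/\bar\lambda)$ track $m$ exactly at the mean velocity. In the random system,
$$
F-m=-m'(s)\Big(\sum_j\alpha_j\ell_j\Big)\big(1/\lambda-1/\bar\lambda\big)+o(\sigma).
$$
If $r\ge2$ in Theorem 4.1, the loss of this proxy has order $\sigma^2$ and dominates the optimal error. This reverses the ordering found in [4] for one inflow on the interior interval.

### 4.2. Demand with a pause

The controls above use a positive base flow to accommodate corrections of both signs. A pause in the demand removes this possibility, even if the layout depends on $\sigma$.

**Proposition 4.4 (No gain of order for a demand with a pause).** *Assume (A1)–(A3). Let $m\not\equiv0$ be continuous on $I$ and vanish on an interval $J\subset I$ of positive length. Then $E_{\rm vel}(\mathcal L,m)\ge c\sigma^2$ for every layout, with $c$ independent of the layout.*

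*Proof.* Let $J'$ be the middle third of $J$ and set $d=|J|/4$. Choose nonnegative $g_\pm\in C_c(0,T)$ of integral one with $\int mg_+>0$ and $\operatorname{supp}g_-\subset J'$. Put
$$
\psi(s)=\int_0^s(g_+-g_-),\qquad \Phi_0(s,z)=z\psi(s)-\frac\sigma2(1-z^2)g_+(s).
$$
Let $b\ge\sigma$. If $[t-b,t+b]$ misses $J'$, integration by parts gives
$$
\mathcal X\Phi_0(t,b)=\frac{b-\sigma}{2}\int_{-1}^1(1-z^2)g_+(t+bz)\,dz\ge0 .
$$
If it meets $J'$, then (3.3) gives
$$
|\mathcal X\Phi_0(t,b)|\le C\min\{2,T/b\}\le C_1\,\mathcal X\mathbf 1_J(t,b).
$$
Thus $\Phi=\Phi_0+C_1\mathbf 1_J$ satisfies $\iint_RF\Phi\ge0$ by (3.2). On the other hand, $\iint_Rm\Phi=-\frac23\sigma\int mg_+$. Since $\Phi$ is bounded uniformly in $\sigma$, the Cauchy–Schwarz inequality and (3.1) prove the claim. ∎

## 5. Error analysis for Lipschitz demand

We now turn to the Lipschitz class of [4, Lemma 4.1]. In view of Proposition 4.4, we keep the demand away from zero. Fix $0<m_-<m_+$ and $L_m>0$. Let $\mathcal M$ be the set of nonconstant functions $m:I\to[m_-,m_+]$ with Lipschitz constant at most $L_m$, and define
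$$
K_n(\sigma)=\inf_{\#\mathcal L\le n}\ \sup_{m\in\mathcal M}\frac{E_{\rm vel}(\mathcal L,m)}{\|m'\|^2_{L^2(I)}},\qquad K_\infty(\sigma)=\inf_nK_n(\sigma).
$$

Throughout this section,
$$
\Lambda=\log(1/\sigma),
$$
and $\kappa>m_+/m_-$ is fixed. We also fix a smooth even function $\vartheta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. The lower bounds use the demands
$$
m_\omega(s)=\frac{m_-+m_+}{2}+\frac{L_m}{\omega}\cos\omega s .
$$
They belong to $\mathcal M$ for large $\omega$, and $\|m_\omega'\|^2_{L^2(I)}\to L_m^2T/2$ as $\omega\to\infty$.

### 5.1. Realizing linear filters by nonnegative inflows

For distinct positive nodes, let $w_j=\prod_{i\ne j}\ell_i/(\ell_i-\ell_j)$ be the Lagrange weights for extrapolation to zero. The Hermite–Genocchi form of the interpolation remainder gives
$$
\Big|\sum_{j=1}^nw_je^{-i\ell_jt}-1\Big|\le\frac{\ell_1\cdots\ell_n}{n!}\,|t|^n,\qquad t\in\mathbb R. \tag{5.1}
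$$

The next lemma shows that filters with a total gain of almost $1/\sigma$ are compatible with nonnegativity.

**Lemma 5.1 (Nonnegative realization).** *Fix $\varepsilon>0$. Let $\mathcal L$ contain $1$ and $\kappa$, and let $M_j\in H^1(\mathbb R)$ satisfy*
$$
M_j(-\xi)=\overline{M_j(\xi)},\qquad\sum_j\|M_j\|_{H^1}\le\sigma^{-1+\varepsilon}.
$$
*Set $\Gamma(\xi,z)=\sum_jM_j(\xi)e^{-i\ell_j\xi z}$. For $\sigma$ below a threshold independent of $\mathcal L$ and the $M_j$, every $m\in\mathcal M$ satisfies*
$$
\frac{E_{\rm vel}(\mathcal L,m)}{\|m'\|^2_{L^2(I)}}\le\sigma^2\max\left\{\frac{\kappa^2}{\Lambda^4},\ \sup_{|\xi|\ge\Lambda^{-2}}\frac{\mathbb E|\Gamma(\xi,Z)-1|^2}{\xi^2}\right\}.
$$

*Proof.* Extend $m$ to $\mathbb R$ by constants. Let $m_0$ be obtained from $m$ by the Fourier multiplier $\vartheta(\sigma\Lambda^2\omega)$, and put $m_1=m-m_0$. This multiplier is convolution with a Schwartz kernel of integral one and width $\sigma\Lambda^2$. Hence $\|m_1\|_\infty\le C\sigma\Lambda^2$.

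Write $M_j(\xi)=\int k_j(t)e^{-i\xi t}dt$. The kernels $k_j$ are real, and the Cauchy–Schwarz inequality gives $\|k_j\|_{L^1}\le C\|M_j\|_{H^1}$. The functions $g_j(s)=\int k_j(t)m_1(s-\sigma t)\,dt$ therefore satisfy
$$
B:=\sum_j\|g_j\|_\infty\le C\Lambda^2\sigma^\varepsilon .
$$
Fix $c_*\in(m_+,\kappa m_-)$. Start with $f_j=g_j+\|g_j\|_\infty\ge0$. At the points $1$ and $\kappa$, respectively, add
$$
\frac{\kappa m_0-c_*}{\kappa-1}-B\qquad\text{and}\qquad\frac{c_*-m_0}{\kappa-1}.
$$
Both additions are positive for small $\sigma$, and all added constants cancel in $F$.

Since $m'\in L^2(\mathbb R)$, the function $m_1$ and all differences of translates of $m_0$ belong to $L^2(\mathbb R)$. So does $F(\cdot,z)-m$. With $\xi=\sigma\omega$, its Fourier transform is
$$
\Big[\vartheta(\Lambda^2\xi)\big(\Gamma_0(\xi,z)-1\big)+\big(1-\vartheta(\Lambda^2\xi)\big)\big(\Gamma(\xi,z)-1\big)\Big]\frac{\sigma\,\widehat{m'}(\omega)}{i\xi},
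$$
where $\Gamma_0(\xi,z)=(\kappa e^{-i\xi z}-e^{-i\kappa\xi z})/(\kappa-1)$. By (5.1), we have $|\Gamma_0-1|\le\kappa\xi^2/2\le\kappa\Lambda^{-2}|\xi|$ for $|\xi|\le2\Lambda^{-2}$. Convexity of the square and Plancherel's theorem complete the proof. ∎

### 5.2. A limited number of feed points

**Proposition 5.2 (Error with $n$ feed points).** *Assume (A1)–(A3). Then $K_n(\sigma)\ge c\sigma^2/n^2$ for all $n\ge1$. Moreover, there is $c_1>0$ such that $K_n(\sigma)\le C\sigma^2/n^2$ for $n\le c_1\Lambda$. The upper bound is achieved by equidistant points in $[1,\kappa]$.*

*Proof.* For the lower bound, we use the standard difference operators that annihilate ridge functions; see [10]. After adding unused points, we may assume that $\#\mathcal L=n$. Let $d=\sigma/n$, $\omega=\pi/d$, and
$$
\Delta_jG(s,z)=G\big(s+d,\ z+d/(\sigma\ell_j)\big)-G(s,z).
$$
These operators commute, and $\Delta_j$ annihilates the $j$th summand of $F$. Therefore
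$$
\Delta_1\cdots\Delta_n(m_\omega-F)=(-2)^n\frac{L_m}{\omega}\cos\omega s .
$$
The left side is a signed sum of $2^n$ translates of $m_\omega-F$. For $(s,z)\in[0,T-\sigma]\times[-1,0]$, all their arguments lie in $R$. The triangle inequality gives
$$
\|m_\omega-F\|_{L^2(R)}\ge\frac{L_m}{\omega}\|\cos\omega s\|_{L^2(0,T-\sigma)}\ge c\,\frac\sigma n,
$$
and (3.1) proves the lower bound.

For $n=1$, the upper bound follows by taking $\ell_1=1$ and $f_1=m$, extended by constants. For $n\ge2$, take the nodes $\ell_j=1+(j-1)(\kappa-1)/(n-1)$. Their Lagrange weights satisfy
$$
\sum_j|w_j|\le\Big(\frac{\kappa(n-1)}{\kappa-1}\Big)^{n-1}\frac{2^{n-1}}{(n-1)!}\le\Big(\frac{2e\kappa}{\kappa-1}\Big)^{n-1}.
$$
Set $\xi_n=n/(2e\kappa)$ and $M_j(\xi)=w_j\vartheta(\xi/\xi_n)$. If $c_1$ is small and $n\le c_1\Lambda$, then $\sum_j\|M_j\|_{H^1}\le\sigma^{-1/2}$. By (5.1) and $n!\ge(n/e)^n$,
$$
|\Gamma(\xi,z)-1|\le\vartheta(\xi/\xi_n)\Big(\frac{|\xi|}{2\xi_n}\Big)^n+1-\vartheta(\xi/\xi_n)\le\frac{|\xi|}{\xi_n}. \tag{5.2}
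$$
Lemma 5.1 now gives the upper bound. ∎

If negative inflows were allowed, we could apply the filters $M_j(\sigma\omega)$ directly to $m$. Estimate (5.2) would then give $C\sigma^2/n^2$ for every $n$, and $K_\infty$ would vanish. The positive limit found below is thus due to the sign constraint.

### 5.3. The gain needed to compensate a delay

Consider a demand oscillation of frequency $a\Lambda/\sigma$. We will show that it can be tracked for realizations with $a(1-z^2)<2/\pi$, but not for those with $a(1-z^2)>2/\pi$. Both directions use the classical substitution $z=\tanh y$, which identifies a half-plane with a strip of width $\pi/2$.

**Lemma 5.3 (Frequency localization).** *Fix $a,\nu>0$ and a complex-valued $\chi\in C_c^\infty(-1,1)$. Let $G(y)=\chi(\tanh y)e^{ia\Lambda\tanh y}$. For all integers $j,N\ge0$, the following hold.*

1. *We have $\int(1+|k|)^j|\hat G(k)|\,dk=O(\Lambda^{j+1})$.*
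2. *If $a(1-z^2)>\nu$ on $\operatorname{supp}\chi$, then $\int_{k<\nu\Lambda}|\hat G(k)|\,dk=O(\Lambda^{-N})$.*
3. *If $a(1-z^2)<\nu$ on $\operatorname{supp}\chi$, then $\int_{|k|>\nu\Lambda}|\hat G(k)|\,dk=O(\Lambda^{-N})$.*

*Proof.* The first estimate follows from $\|G\|_{H^{j+1}}=O(\Lambda^{j+1})$ and the Cauchy–Schwarz inequality. The phase in the integral defining $\hat G(k)$ has derivative $a\Lambda(1-\tanh^2y)-k$. In cases 2 and 3, its modulus is at least $c(\Lambda+|k|)$ on the compact support of $G$, for $k$ in the stated range. All higher derivatives of the phase are $O(\Lambda)$. Repeated integration by parts gives $|\hat G(k)|\le C(\Lambda+|k|)^{-N-2}$ in that range. ∎

**Lemma 5.4 (Test functions above the threshold).** *Fix $a>0$ and a real $\chi\in C_c^\infty(-1,1)$ with $a(1-z^2)>2/\pi$ on its support. There are $\varepsilon\in(0,1)$ and continuous complex functions $\psi=\psi_\sigma$ on $[-1,1]$ that converge uniformly to $\chi$ and for which $\Psi(\zeta)=\int_{-1}^1\psi(z)e^{i\zeta z}dz$ satisfies*
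$$
\|\Psi\|_{L^1(\mathbb R)}\le C\Lambda^2,\qquad|\Psi(\zeta)|\le\frac{C\sigma^{1+\varepsilon}}{\zeta}\quad\text{for }\zeta\ge a\Lambda .
$$

*Proof.* Choose $\nu>2/\pi$ with $a(1-z^2)>\nu$ on $\operatorname{supp}\chi$, and then $\beta\in(0,\pi/2)$ with $\beta\nu>1$. Apply Lemma 5.3 to $\chi(z)/(1-z^2)$ and set
$$
S(y)=\int_{\nu\Lambda}^\infty\hat G(k)e^{iky}dk,\qquad\psi(z)=(1-z^2)e^{-ia\Lambda z}S(\operatorname{artanh}z).
$$
Part 2 of that lemma gives $\psi\to\chi$ uniformly. Part 1 gives $\psi(\pm1)=0$ and $|\psi'|\le C\Lambda^2$. Hence the extension of $\psi$ by zero has $H^1$ norm $O(\Lambda^2)$, which proves the $L^1$ bound on $\Psi$.

The function $S$ is holomorphic in the upper half-plane and continuous up to its boundary. It satisfies $|S(y)|\le C\Lambda e^{-\nu\Lambda\operatorname{Im}y}$ there. For $t=\zeta-a\Lambda\ge0$,
$$
\Psi(\zeta)=\int_{\mathbb R}\operatorname{sech}^4(y)\,S(y)\,e^{it\tanh y}\,dy .
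$$
In the strip $0\le\operatorname{Im}y\le\beta$, we have $\operatorname{Im}\tanh y\ge0$, and $\operatorname{sech}y$ has no poles and decays exponentially. We may therefore move the contour to $\operatorname{Im}y=\beta$. On this line,
$$
\operatorname{Im}\tanh y=\tfrac12\sin(2\beta)\,|\operatorname{sech}y|^2,\qquad\text{so}\qquad|\operatorname{sech}y|^2\,|e^{it\tanh y}|\le\frac{C}{1+t}.
$$
The remaining factor $|\operatorname{sech}y|^2$ is integrable. Since $1+t\ge\zeta/(a\Lambda)$ for small $\sigma$, we obtain $|\Psi(\zeta)|\le C\Lambda^2\sigma^{\beta\nu}/\zeta$. Any $\varepsilon\in(0,\min\{1,\beta\nu-1\})$ works. ∎

**Lemma 5.5 (Compensation below the threshold).** *Fix $a>0$ and a real $\chi\in C^\infty([-1,1])$ with $a(1-z^2)<2/\pi$ on its support. There are $\varepsilon>0$ and functions $\phi=\phi_\sigma\in C^1(\mathbb R)$ that vanish on $(-\infty,a\Lambda]$ and satisfy*
$$
|\phi(\zeta)|+|\phi'(\zeta)|\le\frac{C\sigma^{-1+\varepsilon}}{(1+|\zeta|)^4},\qquad
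\sup_{|z|\le1}\Big|\int\phi(\zeta)e^{-i\zeta z}d\zeta-\chi(z)\Big|\le C\Lambda^{-4}.
$$

*Proof.* Choose $\nu\in(0,2/\pi)$ with $a(1-z^2)<\nu$ on $\operatorname{supp}\chi$. For $b>1$ close to one, we have $ab(1-z^2/b^2)<\nu$ both on $\operatorname{supp}\chi$ and for $1\le|z|\le b$. Fix such a $b$ and extend $\chi$ to an element of $C_c^\infty(-b,b)$. Let
$$
v(z)=\frac{(b^2-z^2)^5}{(z-i)^{13}} .
$$
Apply Lemma 5.3 to $x\mapsto(\chi/v)(bx)$, with $ab$ in place of $a$, and set
$$
S(y)=\int_{-\nu\Lambda}^{\nu\Lambda}\hat G(k)e^{iky}dk,\qquad g(z)=v(z)\,S\big(\operatorname{artanh}(z/b)\big).
$$
Here $\operatorname{artanh}(z/b)$ is continued from $(-b,b)$ to the closed lower half-plane without $\pm b$, where its imaginary part lies in $[-\pi/2,0]$. By part 3 of Lemma 5.3,
$$
g(z)=\chi(z)e^{ia\Lambda z}+O(\Lambda^{-4})\qquad(|z|\le1). \tag{5.3}
$$

The function $S$ is entire, and part 1 gives $|S^{(j)}(y)|\le C\Lambda^{j+1}\sigma^{-\pi\nu/2}$ for $|\operatorname{Im}y|\le\pi/2$ and $j\le4$. Thus $g$ is holomorphic in the lower half-plane, continuous up to the boundary, and $O(|z|^{-3})$ at infinity. For $j\ge1$, the $j$th derivative of $\operatorname{artanh}(z/b)$ has poles of order $j$ at $\pm b$, while $v$ vanishes there to order five. Consequently, $g\in C^4(\mathbb R)$ and
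$$
|g^{(j)}(z)|\le C\Lambda^5\sigma^{-\pi\nu/2}(1+|z|)^{-3},\qquad z\in\mathbb R,\ 0\le j\le4 .
$$

Let $\phi_0(t)=\frac1{2\pi}\int g(z)e^{itz}dz$. Closing the contour in the lower half-plane shows that $\phi_0(t)=0$ for $t\le0$. Four integrations by parts, applied to $g$ and to $zg$, give
$$
|\phi_0(t)|+|\phi_0'(t)|\le C\Lambda^5\sigma^{-\pi\nu/2}(1+|t|)^{-4}.
$$
Set $\phi(\zeta)=\phi_0(\zeta-a\Lambda)$. The shift costs at most a factor $C\Lambda^4$ in this estimate, so the first bound holds for any $\varepsilon\in(0,1-\pi\nu/2)$. The second follows from Fourier inversion and (5.3). ∎

### 5.4. The sharp limit over all layouts

Define
$$
P(x)=\int_{-x}^xp(z)\,dz,\qquad\Theta=\max_{0\le x\le1}(1-x^2)^2P(x)>0 .
$$

**Theorem 5.6 (Sharp limit for the velocity error).** *Assume (A1)–(A3), and fix $T$, $L_m$, and $0<m_-<m_+$. As $\sigma\to0$,*
$$
K_\infty(\sigma)=\Big(\frac{\pi^2}{4}\,\Theta+o(1)\Big)\frac{\sigma^2}{\log^2(1/\sigma)} .
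$$

*Proof.* **Lower bound.** Let $x\in(0,1)$ attain $\Theta$, and set
$$
a=\frac{2}{\pi(1-x^2)},\qquad\omega=\frac{a\Lambda+1}{\sigma},\qquad m=m_\omega .
$$
Fix nonzero, nonnegative functions $\chi\in C_c^\infty(-x,x)$ and $\eta\in C_c^\infty(0,T)$. With $\psi$ and $\Psi$ from Lemma 5.4, let $\Phi(s,z)=\eta(s)e^{i\omega s}\psi(z)$. For every $\ell\ge1$,
$$
\mathcal X\Phi(t,\sigma\ell)=\int_{\mathbb R}\hat\eta(k-\omega)\,e^{ikt}\,\Psi(\sigma\ell k)\,dk .
$$
The range $k\ge a\Lambda/\sigma$ contributes at most $C\sigma^{1+\varepsilon}/\ell$ in modulus. In the remaining range, $|k-\omega|\ge1/\sigma$, and hence $|\hat\eta(k-\omega)|\le C\sigma^4$. That range contributes at most $C\sigma^4\Lambda^2/(\sigma\ell)$. Altogether,
$$
|\mathcal X\Phi(t,\sigma\ell)|\le C\sigma^{1+\varepsilon}/\ell .
$$
The left side vanishes unless $[t-\sigma\ell,t+\sigma\ell]$ meets $\operatorname{supp}\eta$. In that case, (3.3) gives $\mathcal X\mathbf 1_I(t,\sigma\ell)\ge1/\ell$ as soon as $\sigma\le\operatorname{dist}(\operatorname{supp}\eta,\partial I)$. Therefore
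$$
|\mathcal X\Phi(t,b)|\le C\sigma^{1+\varepsilon}\,\mathcal X\mathbf 1_I(t,b)\qquad\text{for all }t\in\mathbb R,\ b\ge\sigma .
$$

Now take any layout and any nonnegative inflows. We may assume $\mathcal E(f)\le1$, so that $\iint_RF\le C$ by (3.1). Identity (3.2) yields
$$
\Big|\iint_RF\Phi\Big|\le C\sigma^{1+\varepsilon}\iint_RF=o(1/\omega),
$$
uniformly in the layout and the inflows. The rapid decay of $\hat\eta$ and the uniform convergence of $\psi$ and $p_\sigma$ give
$$
\iint_Rm_\omega\Phi=\frac{L_m}{2\omega}\Big(\int\eta\int\chi+o(1)\Big),\qquad
\iint_R\frac{(\operatorname{Re}\Phi)^2}{p_\sigma}\to\frac12\int\eta^2\int\frac{\chi^2}{p}.
$$
Applying the Cauchy–Schwarz inequality to $\iint_R(m_\omega-F)\operatorname{Re}\Phi$, we find
$$
\frac{\mathcal E(f)}{\|m_\omega'\|^2_{L^2(I)}}\ge\frac{1-o(1)}{\omega^2}\cdot\frac{(\int\eta)^2}{T\int\eta^2}\cdot\frac{(\int\chi)^2}{\int\chi^2/p}.
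$$
Multiply by $\Lambda^2/\sigma^2$ and let $\sigma\to0$. Then let $\eta\to1$ in $L^2(I)$ and $\chi\to p$ in $L^2(-x,x)$. This proves
$$
\liminf_{\sigma\to0}\frac{\Lambda^2}{\sigma^2}K_\infty(\sigma)\ge\frac{P(x)}{a^2}=\frac{\pi^2}{4}\Theta .
$$

**Upper bound.** Write $a_*=2/\pi$ and fix $h\in(0,a_*/2)$. Let $a_k=kh$, and choose $N$ with $a_{N-1}^{-2}\le\Theta/a_*^2$. Take smooth functions $\alpha_1,\dots,\alpha_N\ge0$ with
$$
\operatorname{supp}\alpha_k\subset[a_k-2h,a_k],\qquad\sum_k\alpha_k\le1,\qquad\sum_k\alpha_k=1\ \text{ on }[0,a_{N-1}].
$$
If $a_k<a_*$, put $\chi_k=1$. Otherwise, let $x_k=(1-a_*/a_k)^{1/2}$ and choose a real $\chi_k\in C^\infty([-1,1])$ with support in $\{|z|>x_k\}$ such that
$$
\int_{-1}^1(1-\chi_k)^2p\le P(x_k)+h .
$$
Lemma 5.5 applies to each pair $(a_k,\chi_k)$. It gives functions $\phi_k$ and a common exponent $\varepsilon>0$.

We first use a continuum of feed points. For $\ell\ge1$ and $\xi\ge0$, define
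$$
M(\ell,\xi)=\big(1-\vartheta(2\Lambda^2\xi)\big)\sum_{k=1}^N\alpha_k(\xi/\Lambda)\,\xi\,\phi_k(\ell\xi),\qquad M(\ell,-\xi)=\overline{M(\ell,\xi)} .
$$
This function is supported in $\Lambda^{-2}/2\le|\xi|\le a_N\Lambda$. The bounds on $\phi_k$ and $\phi_k'$ imply
$$
\|M(\ell,\cdot)\|_{H^1}\le\Lambda^C\sigma^{-1+\varepsilon}\ell^{-3}. \tag{5.4}
$$
If $\xi>0$ and $\alpha_k(\xi/\Lambda)\ne0$, then $\xi\le a_k\Lambda$, so $\phi_k$ vanishes below $\xi$. The substitution $\zeta=\ell\xi$ and conjugation for negative $\xi$ therefore give
$$
\int_1^\infty M(\ell,\xi)e^{-i\ell\xi z}d\ell=\sum_k\alpha_k(|\xi|/\Lambda)\chi_k(z)+O(\Lambda^{-4}), \tag{5.5}
$$
uniformly for $|\xi|\ge\Lambda^{-2}$ and $|z|\le1$.

Next we pass to a finite layout. For fixed $\sigma$, the integrand in (5.5) is continuous, has a fixed compact support in $\xi$, and is uniformly $O(\ell^{-3})$. Hence a finite Riemann sum approximates the integral to within $\Lambda^{-4}$, uniformly in $\xi$ and $|z|\le1$. Choose its nodes as $\ell_j=1+j\Delta$, $j=0,1,\dots$, with $\Delta\le1$ and with $\kappa$ among them. Set $M_j=\Delta\,M(\ell_j,\cdot)$. By (5.4), $\sum_j\|M_j\|_{H^1}\le\sigma^{-1+\varepsilon/2}$ for small $\sigma$. Thus Lemma 5.1 applies, and its function $\Gamma$ is also given by the right side of (5.5).

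It remains to estimate the error. Let $t=|\xi|/\Lambda\ge\Lambda^{-3}$. By convexity,
$$
\frac1{t^2}\int_{-1}^1\Big(1-\sum_k\alpha_k(t)\chi_k\Big)^2p\le\sum_k\frac{\alpha_k(t)}{t^2}\int_{-1}^1(1-\chi_k)^2p+\frac{1-\sum_k\alpha_k(t)}{t^2}. \tag{5.6}
$$
Terms with $a_k<a_*$ vanish. If $a_k\ge a_*$ and $\alpha_k(t)\ne0$, then $t\ge a_k(1-2h/a_*)$, so
$$
t^{-2}\le\frac{(1-x_k^2)^2}{(a_*-2h)^2}.
$$
The last term of (5.6) is nonzero only for $t\ge a_{N-1}$. Hence the right side of (5.6) is at most $(\Theta+h)/(a_*-2h)^2$. The remainder in (5.5), divided by $t$, is $O(\Lambda^{-1})$. Also $p_\sigma\le(1+o(1))p$. Lemma 5.1 gives
$$
\limsup_{\sigma\to0}\frac{\Lambda^2}{\sigma^2}K_\infty(\sigma)\le\frac{\Theta+h}{(a_*-2h)^2}.
$$
Letting $h\to0$ completes the proof. ∎

The demand in the lower bound depends on $\sigma$ but not on the layout. The same asymptotics therefore hold if the layout may be chosen after the mean demand is known.

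For a uniformly distributed velocity, $P(x)=x$, and $\Theta=16/(25\sqrt5)$ is attained at $x=1/\sqrt5$. With $V=\operatorname{Var}(1/\lambda)\sim\sigma^2/3$, Theorem 5.6 becomes
$$
K_\infty\sim\frac{4\pi^2}{25\sqrt5}\,\frac{\sigma^2}{\log^2(1/\sigma)}\sim\frac{48\pi^2}{25\sqrt5}\,\frac{V}{\log^2(1/V)} .
$$

**Corollary 5.7 (Number of useful feed points).** *Under the assumptions of Theorem 5.6, for all small $\sigma$ and all $n\ge1$,*
$$
\frac{c\,\sigma^2}{\min\{n,\log(1/\sigma)\}^2}\le K_n(\sigma)\le\frac{C\sigma^2}{\min\{n,\log(1/\sigma)\}^2}.
$$
*The upper bound is achieved by equidistant points in $[1,\kappa]$, for any fixed $\kappa>m_+/m_-$. The same two-sided estimate holds for the unnormalized error $\inf_{\#\mathcal L\le n}\sup_{m\in\mathcal M}E_{\rm vel}(\mathcal L,m)$.*

*Proof.* The lower bound follows from Proposition 5.2, Theorem 5.6, and $K_n\ge K_\infty$. For the upper bound, use $\min\{n,\lfloor c_1\Lambda\rfloor\}$ points in Proposition 5.2. The normalization can be removed because $\|m'\|^2_{L^2(I)}\le L_m^2T$ on $\mathcal M$, while the demands used in the lower bounds satisfy $\|m_\omega'\|^2_{L^2(I)}\ge L_m^2T/4$. ∎

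## 6. Summary of the analytical results

Table 1 lists the bounds under (A1)–(A3) as $\sigma\to0$. The demand variance in (2.1) is unaffected by the layout and has to be added in each case.

**Table 1.** Velocity error for different demands and layouts. The travel-time variance is comparable to $\sigma^2$.

| Mean demand | Layout | Velocity error | Reference |
|---|---|---|---|
| Fixed, $C^1$, nonconstant | One inflow | $\asymp\sigma^2$ | [4] and (2.2) |
| Fixed, $C^n$, nonconstant, periodic, at least $n+1$ periods | Fixed, $n$ points | $\asymp\sigma^{2r}$, with $r$ from (4.1) | Theorem 4.1 |
| Fixed, continuous, nonzero, with a pause | Arbitrary | $\ge c\sigma^2$ | Proposition 4.4 |
| Worst case in $\mathcal M$ | Best with at most $n$ points | $\asymp\sigma^2/\min\{n,\log(1/\sigma)\}^2$ | Corollary 5.7 |
| Worst case in $\mathcal M$, relative to $\int_I(m')^2$ | Infimum over all layouts | $\sim\frac{\pi^2}{4}\Theta\,\sigma^2/\log^2(1/\sigma)$ | Theorem 5.6 |

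The proofs also explain the logarithm. A Lipschitz demand has amplitude of order at most $1/\omega$ at frequency $\omega$. At the relevant frequencies, nonnegativity therefore permits an amplification of about $1/\sigma$. Compensating the delay near a realization $z$ requires an amplification of about $\exp\big(\frac\pi2\sigma\omega(1-z^2)\big)$. These two quantities balance when $\sigma\omega(1-z^2)=\frac2\pi\log(1/\sigma)$.

## 7. Conclusion

The travel-time error that is irreducible for one inflow can be partly cancelled by several inflows, although they all share the same random velocity. For Lipschitz demands between fixed positive bounds, the worst-case gain is a squared logarithm, and we have identified the exact constant for the normalized error. For smooth periodic demands on a sufficiently long window, the exponent is determined by the contrast of the demand and the positions of the feed points. For a demand with a pause, the order in the bound of Göttlich and Schillinger cannot be improved by any layout.

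The results concern open-loop controls, one time-independent velocity, and the limit of small uncertainty. The optimal order is reached on a line of bounded length. Our construction for the optimal constant, however, does not bound the number or the distances of the feed points, and the best constant for layouts in a fixed interval $[1,\kappa]$ remains open. So does the case of networks in which the velocities of different edges are only partly correlated.
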